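# Two Visits per State Suffice for Asymptotically Optimal Randomized Search of Uniform Game Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Rollout-based minimax algorithms prune more than alpha-beta by returning to states, often many times. We give an algorithm that visits each state at most twice. With uniformly random move ordering, its worst-case expected cost on uniform trees of any fixed degree is within a constant factor of the best possible for zero-error randomized algorithms. This cannot be achieved with one visit. Under the same ordering, on every finite tree, the algorithm expands each leaf with at most twice the probability that alpha-beta or Scout does.

We also find the exact worst-case branching factor of the rollout algorithms FSSS-Minimax and MTD($+\infty$) on uniform trees. This result holds whenever move orders are drawn independently from a fixed law under which the best move is neither always first nor always last. Under uniformly random ordering, these two algorithms are optimal up to a constant factor if and only if the degree is at least five.

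## 1. Introduction

Alpha-beta search enters a subtree, finishes with it, and never returns. Best-first methods drop this restriction. SSS\* [Stockman, 1979], its reformulation MTD($+\infty$) [Plaat et al., 1996], and FSSS-Minimax [Weinstein et al., 2012] move back and forth between subtrees, and each expands a subset of the leaves that alpha-beta expands. The movement has a price. FSSS-Minimax, which we call FSSS, makes a full rollout from the root for each leaf, and its authors found it slower than alpha-beta in their experiments. Their work leaves two questions: how much pruning do the returns buy, and how many returns are needed?

Trees with independent, identically distributed continuous rewards do not separate these methods. On such trees no algorithm has a smaller branching factor than alpha-beta [Pearl, 1982; Tarsi, 1983], and SSS\* has the same one [Roizen and Pearl, 1983]. We therefore let the rewards be arbitrary and put the randomness in the move ordering.

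The benchmark in this setting is due to Saks and Wigderson [1986]. On uniform trees of degree $b$ and height $h$, every zero-error randomized algorithm expands $\Omega(\rho_b^h)$ leaves in expectation on some input, where

$$\rho_b=\frac{b-1+\sqrt{b^2+14b+1}}{4}. \tag{1}$$

This holds even for two-valued rewards. They also show that the bound can be attained for general rewards. Scout [Pearl, 1980] with random ordering attains it, but may visit a state $h+1$ times. For randomized alpha-beta, Zhang [1995] bounds the branching factor by $b/2+\ln b+O(1)$.

In this paper, we introduce Two-Visit Search, which attains (1) for every $b$ while visiting no state more than twice. We then determine the worst-case branching factor of FSSS and MTD($+\infty$). Under uniformly random ordering it is

$$\max\left(\rho_b,\sqrt{bH_b}\right),\qquad H_b=1+\tfrac12+\dots+\tfrac1b .$$

Both algorithms are therefore optimal up to a constant factor for $b\ge5$. For $b\le4$ their worst-case cost exceeds that of Two-Visit Search by a factor exponential in $h$. The analysis also covers informative move orderings.

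Section 2 describes the setting and the existing algorithms, and Section 3 presents the new one. Section 4 compares the branching factors numerically, and Section 5 contains the proofs. We close with related work, limitations and open problems.

## 2. Setting

A game tree $G$ is a finite rooted tree of max states, min states and leaves. A leaf $s$ has a real reward $R(s)$. The minimax value of a state is $V(s)$, and the task is to compute the value $V(G)$ of the root.

An algorithm walks along the edges of $G$. It *visits* a state each time it enters that state from its parent, and it visits the root when it starts. The first visit to a leaf *expands* the leaf and reveals its reward. Anything seen may be stored. An algorithm is *zero-error* if it returns $V(G)$ for all rewards and all outcomes of its random choices.

We represent $\pm\infty$ by $\pm M$, where $M$ exceeds the absolute value of every reward. Let $\Gamma$ consist of the rewards and $\pm M$. Fix $\epsilon>0$ smaller than the distance between any two elements of $\Gamma$. A *threshold* is a real number outside $\Gamma$. For $g\in\Gamma$ we write $g^\pm=g\pm\epsilon/2$.

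An *order* lists the children of every state from first to last. Given an order and a real number $t$, a state $u$ is *reached from $s$ at $t$* if, at each step of the path from $s$ down to $u$, the earlier siblings of the child taken all have

- value below $t$, when the parent is a max state;
- value above $t$, when the parent is a min state.

We omit "from $s$" when $s$ is the root. We use the classical fact that alpha-beta visits a state if and only if that state is reached at some $t$ [Knuth and Moore, 1975; Baudet, 1978].

### 2.1. Ordering Laws

A *uniform tree* has $b\ge2$ children at every internal state and all leaves at depth $h$. Its levels alternate between max and min, starting with max. We also label the leaves max or min according to their depth. The children of each state carry ranks $1,\dots,b$, from best to worst for the player to move. Ties are ranked in any fixed way.

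An *ordering law* $\pi$ is a distribution on permutations of the ranks. The order at each state is drawn from $\pi$, independently and once for the whole search. Any algorithm can realize the uniform law by shuffling the moves. Other laws model heuristic move ordering. Define

$$p_i=\Pr[\text{rank } i\text{ precedes rank }1],\qquad r_i=\Pr[\text{rank } i\text{ precedes ranks }1,\dots,i-1],$$

with $r_1=1$, and put

$$P=\sum_{i\ge2}p_i,\qquad H=\sum_{i\ge1}r_i,\qquad \rho=\frac{P+\sqrt{P^2+4b}}2,\qquad \sigma=\sqrt{bH}.$$

Thus $\rho^2=P\rho+b$. For the uniform law, $P=(b-1)/2$, $H=H_b$ and $\rho=\rho_b$.

We call $\pi$ *nondegenerate* if $0<P<b-1$, meaning that the best move is neither always first nor always last. In that case

$$1<H\le P+1<b,\qquad \sqrt b<\rho<b,\qquad H<\rho. \tag{2}$$

The last inequality holds because $H^2-PH-b\le H-b<0$.

The *worst-case cost* of an algorithm is the maximum, over ranked uniform trees of height $h$, of its expected number of expanded leaves. Its *branching factor* is the limit of the $h$-th root of this cost. Constants in asymptotic notation depend only on $b$ and $\pi$.

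### 2.2. Scout, MTD($+\infty$) and FSSS

A *test* of $s$ at a threshold $t$ decides whether $V(s)>t$. It tests the children in order and stops at the first one that wins for the player to move. It visits exactly the states reached from $s$ at $t$.

Scout *evaluates* a max state by first evaluating its first child. It then tests each later child at $v^+$, where $v$ is the best value so far, and evaluates that child if it is strictly better. Min states are symmetric.

The two rollout algorithms keep bounds $L(s)\le V(s)\le U(s)$. An unexpanded leaf has bounds $-M$ and $M$, and an expanded leaf has both bounds equal to its reward. After each expansion, both bounds are backed up to the root by minimax, so all bounds lie in $\Gamma$. Search stops when the bounds at the root meet.

A state is *open at $t$* if $L(s)<t<U(s)$, and *closed* otherwise. A *$t$-rollout* from an open state repeatedly moves to the first child open at $t$, and expands the leaf where it ends. The children it passes over have $U<t$ at max states and $L>t$ at min states. A *sweep* of $s$ at $t$ repeats $t$-rollouts from $s$ until $s$ is closed at $t$.

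MTD($+\infty$) repeatedly sweeps the root at $U(\text{root})^-$. We take this as its definition. Apart from the treatment of tied rewards, it is SSS\* in rollout form [Plaat et al., 1996; Huang, 2015].

FSSS starts each rollout at the root with the window $(\alpha,\beta)=(-M,M)$. At a max state it proceeds as follows.

1. Give each child $c$ the score $\min(\beta,U(c))$, and choose the first child of highest score.
2. Raise $\alpha$ to the highest score among the other children, if that is larger.
3. If $\alpha$ now equals the score of the chosen child, subtract $\epsilon$ from $\alpha$. We then call the step *tied*.

Min states are symmetric, with scores $\max(\alpha,L(c))$.

## 3. Two-Visit Search

A test leaves useful information behind. Call a tested state *high* or *low* according to whether its value is above or below the threshold. At a high min state, every child is high. At a high max state, one *marked* child is high, the children before it can be discarded, and the children after it have not been visited.

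Suppose we later need $\min(V(s),g)$ for a high state $s$. Scout would test $s$ again and then, if $V(s)<g$, evaluate it. We want to do both in one visit. The difficulty arises at a max state: effort spent on the exact value of the marked child is lost if a later child has value at least $g$.

The procedure Clip in Algorithm 1 avoids this loss by testing the later children first. If all of them are below $g$, the marked child decides whether $V(s)<g$, so it is safe to use its last visit. The later children are now low and have one visit left, so the mirror image of Clip can finish them.

**Algorithm 1: Two-Visit Search**

```
Solve(G):  return Eval(G.root)

Test(s, t):      // win(s) is high at max states and low at min states
 1  if leaf(s): side(s) ← (high if R(s) > t, else low); return side(s)
 2  for each child c of s, in order:
 3      if Test(c, t) = win(s): mark(s) ← c; side(s) ← win(s); return side(s)
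 4  side(s) ← the opposite of win(s); return side(s)

Eval(s):         // returns V(s)
 5  if leaf(s): return R(s)
 6  c_1..c_m ← the children from mark(s) onward (all, if s has no mark)
 7  v ← Eval(c_1)
 8  for i ← 2..m:
 9      if c_i has been tested: v ← Clip(c_i, v)
10      else if Test(c_i, v⁺ if max(s) else v⁻) = win(s): v ← Eval(c_i)
11  return v

Clip(s, g):      // written for high s, where it returns min(V(s), g)
12  if leaf(s): return min(R(s), g)
13  if min(s): { for each child c, in order: g ← Clip(c, g) }; return g
14  c ← mark(s); f_1..f_m ← the children after c
15  for i ← 1..m: if Test(f_i, g⁻) = high: return g
16  v ← Clip(c, g); if v = g: return g
17  for i ← 1..m: v ← Clip(f_i, v)
18  return v
```

When $s$ is low, Clip runs the mirror image of lines 12–18, which exchanges max with min, high with low, and $g^-$ with $g^+$. It then returns $\max(V(s),g)$. The calls on line 17 are of this kind. A comparison with $g^\pm$ is just a strict or weak comparison with $g$, so the algorithm does not need to know $\epsilon$ or $M$.

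For example, let $s$ be a max state with leaves $2,5,7,4$ in that order. A test at $3.5$ visits the first two leaves and marks the second. Three possible later calls are as follows.

- Clip$(s,6)$ tests the third leaf and returns $6$.
- Clip$(s,9)$ tests the last two leaves, makes second visits to $5$, $7$ and $4$, and returns $7$.
- Clip$(s,5)$ tests the third leaf, although the marked leaf would have been enough.

Theorem 2 bounds the cost of unnecessary tests like the last one.

## 4. Numerical Comparison

Table 1 evaluates the formulas proved in Section 5. Its entries are computed from those formulas and are not experimental results.

| $b$ | Ordering law | $\rho$ | $\sigma$ | FSSS and MTD($+\infty$) |
|---|---|---|---|---|
| 2 | uniform | 1.6861 | 1.7321 | 1.7321 |
| 3 | uniform | 2.3028 | 2.3452 | 2.3452 |
| 4 | uniform | 2.8860 | 2.8868 | 2.8868 |
| 5 | uniform | 3.4495 | 3.3789 | 3.4495 |
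| 10 | uniform | 6.1310 | 5.4120 | 6.1310 |
| 36 | sorted, with the top two swapped with probability 0.1 | 6.0502 | 6.2929 | 6.2929 |

Table 1: Worst-case branching factors. That of Two-Visit Search is at most $\rho$, which is optimal under the uniform law.

The change at $b=5$ is specific to uniform ordering. Suppose the moves are sorted except that the top two are swapped with probability $q\in(0,1)$. Then $\sigma^2=b+qb>b+q\rho=\rho^2$. With such nearly perfect ordering, Two-Visit Search has a smaller branching factor than both rollout algorithms at every degree.

## 5. Formal Comparison

We first analyze Two-Visit Search on arbitrary trees, and then compare the algorithms on uniform trees. A call to Eval or Clip is called a *main call*.

**Theorem 1.** *On every finite game tree and for every order, Two-Visit Search returns $V(G)$ and visits each state at most twice.*

**Proof** Tests are launched only on lines 10 and 15, and only in subtrees that have not been visited. A main call makes at most one main call on each child. Each state therefore receives at most one call to Test and at most one main call.

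The return values stated in Algorithm 1 follow by induction on height. Children before a mark are strictly worse than the marked child, so they may be ignored. Line 9 is executed only at a high min state, whose children are all high, or at a low max state, whose children are all low. In both cases Clip updates $v$ correctly, and the same holds on line 13. Lines 15 and 16 return $g$ exactly when some child has value at least $g$. Otherwise $v=V(c)$ and every $f_i$ is low, so line 17 computes $V(s)$. ■

The value returned by a call does not depend on the order inside its subtree. Consequently:

(★) *Which calls a state receives, and their arguments, depend only on the orders at its proper ancestors.*

### 5.1. Two-Visit Search, Scout and Alpha-Beta

**Theorem 2.** *Let $G$ be any finite game tree, with independent uniformly random orders at its states. Run all three algorithms with the same order. For every state $z$,*

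$$\Pr[\text{Two-Visit Search visits }z]\le2\Pr[\text{Scout and alpha-beta both visit }z].$$

**Proof** A call Clip$(s,g)$ *fails* if it returns $g$. All other main calls are *exact*. We assign a *range* to each main call. If $s$ has not been tested, the range is the real line. If $s$ was found high at threshold $t$, the range is $[t,\infty)$ for Eval$(s)$ and $[t,g^-]$ for Clip$(s,g)$. Low states are symmetric.

Every threshold used by the algorithm has the form $x^\pm$ for a reward $x$. Hence, for a reward $v$, the inequality $t<v$ implies $t\le v^-$. We claim that every main call on a state $s$ satisfies three conditions.

1. Its range is nonempty, and $s$ is reached at every point of the range.
2. If the call is exact, then Scout evaluates $s$.
3. If the call is Clip$(s,g)$, then Scout visits $s$ during a test at $g^-$ when $s$ is high, or at $g^+$ when $s$ is low.

These hold at the root. We check that they pass from a call on $s$ to the calls it makes. By symmetry, assume that $s$ is high with threshold $t$, or is an untested max state.

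*Lines 7–10.* Any children before $c_1$ have values below $t<V(c_1)$. Thus $c_1$ inherits the range of $s$, and Scout evaluates it. For $i\ge2$, the variable $v$ is the best value among the earlier siblings of $c_i$. Scout tests $c_i$ just beyond $v$ and evaluates it if it is strictly better, which gives Conditions 2 and 3. The new range is $[t,v^-]$ on line 9 and $[v^+,\infty)$ on line 10. When $s$ is high we have $v>t$, so in all cases the new range is nonempty and lies in the old one. The earlier siblings of $c_i$ lie on the required side of it, which gives Condition 1.

*Line 13.* A child $c$ is called with $g'$, the minimum of $g$ and the values of its earlier siblings. These all exceed $t$, so the range $[t,(g')^-]$ satisfies Condition 1. If $g'=g$, then Scout's test at $g^-$ continues from $s$ to $c$. If $g'<g$, the call on $s$ is exact, so Scout evaluates $s$ and tests $c$ at $(g')^-$. This gives Condition 3. If the call on $c$ is exact, then so is the call on $s$, and $c$ is strictly better than its earlier siblings. This gives Condition 2.

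*Line 16.* The children before $c$ have values below $t\le g^-$, which gives Conditions 1 and 3. If the call on $c$ is exact, all children of $s$ are below $g$. Then Scout evaluates $s$, and hence $c$.

*Line 17.* The call on $s$ is exact. The variable $v$ is the best value among the earlier siblings of $f_i$, and $t<v<g$. The new range is $[v^+,g^-]$, which satisfies Condition 1. Scout tests $f_i$ at $v^+$ and evaluates it if $V(f_i)>v$, which gives Conditions 2 and 3. The claim follows.

Scout and alpha-beta therefore visit every state that receives a main call. They also visit every state in a test launched on line 10, because Scout runs the same test and $c_i$ is reached at its threshold. The same holds on line 15 when $V(c)<g$, because all earlier siblings of $f_i$ are then below $g^-$.

The remaining tests are those on line 15 with $V(c)\ge g$, and their mirror images. Call these *wasted*. It suffices to give an injection from the orders in which a wasted test visits $z$ to the orders in which Scout and alpha-beta both visit $z$.

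Let $\omega$ be an order of the first kind. Say that the wasted test is Test$(f,g^-)$, launched by Clip$(u,g)$ with marked child $c$. The mirror case is handled in the same way. Obtain $\omega'$ by swapping $c$ and $f$ in the order at $u$.

By (★), the call Clip$(u,g)$ also occurs under $\omega'$, with the same range. All children before $f$ are now below $g^-$, and the order inside the subtree of $f$ is unchanged. Thus $z$ is reached from $u$ at $g^-$. By Conditions 1 and 3, both Scout and alpha-beta visit $z$ under $\omega'$.

It remains to recover $\omega$ from $\omega'$. Under $\omega'$, the state $f$ receives no main call. Either it precedes the marked child, or it is marked and line 15 returns because its later sibling $c$ has value at least $g$. So $u$ is the last state on the path to $z$ that receives a main call. This identifies $u$, $g$ and $f$. Finally, $c$ is the first sibling of $f$ under $\omega'$ with value at least $g$, since the children between them tested low under $\omega$. The map is therefore injective. ■

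### 5.2. The Cost of a Test

For the rest of Section 5, trees are uniform and $\pi$ is nondegenerate. Given a threshold $t$, call a state a *cut* state if it is a max state with value above $t$ or a min state with value below $t$. Otherwise call it an *all* state.

The first part of the next lemma is the usual calculation for randomized AND/OR trees. The second part shows that the bound survives even if the threshold is chosen after seeing the order.

**Lemma 3.** *Let $s$ have height $n$.*

*(a) For a fixed threshold $t$, the expected number of states $d$ levels below $s$ that are reached from $s$ at $t$ is at most $b\rho^d$.*

*(b) Let $N(s)$ be the maximum, over all thresholds $t$, of the number of leaves reached from $s$ at $t$. Then $\mathbb E N(s)=O(\rho^n)$.*

**Proof** Give cut states weight $1$ and all states weight $b/\rho\in[1,b]$. From an all state, $b$ cut children are reached. From a cut state, one all child is reached, together with some cut children that precede rank 1. Their expected total weight is at most $b/\rho+P=\rho$. In both cases the expected weight of the reached children is at most $\rho$ times the weight of the parent.

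Let $Z_d(t)$ be $\rho^{-d}$ times the total weight reached $d$ levels below $s$. Let $\mathcal F_d$ record the orders at levels $0,\dots,d-1$ of the subtree. We have shown that $\mathbb E[Z_{d+1}(t)\mid\mathcal F_d]\le Z_d(t)$, which proves (a).

Put $\Delta_d(t)=Z_{d+1}(t)-\mathbb E[Z_{d+1}(t)\mid\mathcal F_d]$. Then

$$\rho^{-n}N(s)\le\max_tZ_n(t)\le b+\sum_{d<n}\max_t\Delta_d(t).$$

Given $\mathcal F_d$, the variable $\Delta_d(t)$ is a sum of at most $b^d$ independent centered terms, one for each reached state at level $d$. Each term lies in an interval of length $b^2\rho^{-d-1}$.

Moreover, $\Delta_d(t)$ depends on $t$ only through its position among the values at level $d+1$. There are at most $b^{d+1}+1$ such positions. Hoeffding's lemma and the standard bound on a maximum of sub-Gaussian variables give

$$\mathbb E\max_t\Delta_d(t)\le b^2\rho^{-d-1}\sqrt{\tfrac12\,b^d\ln(b^{d+1}+1)}.$$

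These terms are summable because $\rho>\sqrt b$. ■

**Theorem 4.** *On uniform trees with a nondegenerate ordering law, Two-Visit Search makes $O(\rho^h)$ visits in expectation.*

**Proof** Condition 2 of Section 5.1 holds for every order. An exact call on $s$ therefore requires each state on the path to $s$ to precede all its better-ranked siblings. The expected number of exact calls at depth $d$ is thus at most $H^d$.

Consider a failing call on a high state. At a min state it makes $b$ main calls, and at a max state it makes at most one. All of these are failing calls on high states. Low states are symmetric. A failing call hence leads to at most $b^{\lceil j/2\rceil}$ main calls $j$ levels below it.

Put $\kappa=\max(H,\sqrt b)$. Summing over the depth of the last exact call on a path, the expected number of main calls at depth $d$ is $O((d+1)\kappa^d)$. Each launches at most $b$ tests. By (★) and Lemma 3(a), each of these tests makes $O(\rho^{h-d})$ visits in expectation, given that it is launched. By (2), $\kappa<\rho$, so the sum over $d$ is $O(\rho^h)$. ■

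### 5.3. FSSS and MTD($+\infty$)

**Theorem 5.** *Let $\pi$ be nondegenerate, and put $\mu=\max(\rho,\sigma)$. On uniform trees, FSSS and MTD($+\infty$) both have branching factor $\mu$. Their worst-case cost is $\Theta(\mu^h)$ if $\rho\ne\sigma$. If $\rho=\sigma$, it is $\Omega(\mu^h)$ and $O(h\mu^h)$.*

We first show that FSSS consists of sweeps that start in a small set of states. Section 5.4 then bounds the cost of every algorithm of that form, and Section 5.5 gives the lower bounds.

Call $s$ *pivotal* if, for some threshold $t$, it is reached at $t$ under every order. Equivalently, all siblings along the path to $s$ are below $t$ at max parents and above $t$ at min parents.

If $V(s)<t$, then every state on this path is below $t$, so the path takes rank 1 at every min state. If $V(s)>t$, it takes rank 1 at every max state. There are therefore at most $2b^{\lceil d/2\rceil}$ pivotal states at depth $d$. They lie in the minimal tree of Knuth and Moore [1975].

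**Lemma 6.** *A run of FSSS on a tree of positive height is a sequence of sweeps, each of a child of a pivotal state. Every rollout in a sweep at $t$ is also a $t$-rollout from the root. If its step at the root is tied, then $t=U(\mathrm{root})^-$. Otherwise $t$ exceeds the upper bounds of all unchosen children of the root.*

**Proof** Follow a rollout up to its first tied step. Along this prefix, $\alpha,\beta\in\Gamma$ and

$$\max(\alpha,L(s))<\min(\beta,U(s)). \tag{3}$$

Indeed, (3) holds at the root. At a max state, the chosen child has score $\min(\beta,U(s))$. If the step is not tied, the new $\alpha$ is below this score, so (3) passes to the child. Every other child then has $U$ at most the new $\alpha$. Min states are symmetric.

At the end of the prefix, all siblings along it thus have $U\le\alpha$ at max parents and $L\ge\beta$ at min parents. The states of the prefix are pivotal. If the prefix ends at a leaf, that leaf is unexpanded by (3). The rollout is then a sweep of that leaf, and a rollout from the root, at any threshold in $(\alpha,\beta)$.

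Otherwise, by symmetry, let the first tied step be at a max state $s$. Put $g=\min(\beta,U(s))$ and $t=g^-$. By (3), $\alpha<t<\beta$ and $s$ is open at $t$. Each step of the prefix therefore takes the only child open at $t$. The child $x$ chosen at $s$ is the first with $U\ge g$, which is the first child open at $t$.

From $x$ onward, the current state $u$ and window satisfy

$$\alpha=g-\epsilon,\qquad \min(\beta,U(u))=g,\qquad L(u)<g. \tag{4}$$

At a max state, FSSS chooses the first child with $U\ge g$. Every other score equals $g$ or is below $g-\epsilon$, so $\alpha$ ends the step at $g-\epsilon$ and (4) is preserved.

At a min state, FSSS chooses the first child with $L<g$. If a second such child exists, the step is tied and $\beta$ becomes $g$. Otherwise the new $\beta$ is at least $g$, and is at most the old $\beta$ and the upper bound of every other child. In either case (4) is preserved. Each of these choices is the first child open at $t$, so the whole rollout is a $t$-rollout.

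Suppose $x$ is still open at $t$ after the backup. The bounds of the siblings along the path to $x$ have not changed, so all states on that path are still open. The next rollout follows the same prefix with the same windows. At $s$, the child $x$ and a later sibling still have score $g$, so the same tied step is taken. The rollouts therefore continue in this way until $x$ is closed at $t$, which completes a sweep. The statements about the root step follow from the choice of $t$. ■

### 5.4. The Upper Bound

**Lemma 7.** *Consider any sequence of sweeps, each of the root or of a child of a pivotal state. The states and thresholds may depend arbitrarily on the tree and the order. The expected number of expanded leaves is $O(\Phi_h)$, where $\Phi_n=\sum_{j=0}^n\sigma^j\rho^{n-j}$.*

**Proof** Fix a state $x$ of height $n$. Consider the sweeps of $x$ that have thresholds above $V(x)$ and expand at least one leaf. Such a sweep at $t$ ends with $U(x)<t$, so these thresholds decrease.

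Let $K(x)$ be the set of states $u$ in the subtree of $x$ with the following property: at each min state on the path from $x$ to $u$, the child taken precedes all its better-ranked siblings. Each max level multiplies the expected number of such states by $b$, and each min level multiplies it by $H$. The expected number $j$ levels below $x$ is therefore at most $b\sigma^j$.

Take a $t$-rollout in one of these sweeps. Let $u$ be the last state of its longest initial segment on which all values are below $t$. At a min state in this segment, the earlier siblings of the child taken are above $t$, and so have worse ranks. Hence $u\in K(x)$. If $u$ is not a leaf, the rollout continues to a child $y$ with $V(y)>t$. In that case, charge its leaf to $y$.

As long as $y$ remains open at $t$, so do the states between $x$ and $y$, and the next $t$-rollout again passes through $y$. The sweep thus ends with $y$ closed, which means $L(y)>t$. No sweep with a lower threshold can enter $y$ afterward. All leaves charged to $y$ are therefore reached from $y$ at a single threshold, and there are at most $N(y)$ of them.

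The event $u\in K(x)$ is independent of the order in the subtree of $y$. By Lemma 3(b), the sweeps under consideration expand

$$O\Big(\sum_{j=0}^n\sigma^j\rho^{n-j}\Big)=O(\Phi_n)$$

leaves in expectation. Sweeps of $x$ with thresholds below $V(x)$ are symmetric.

Now sum over $x$. The pivotal states do not depend on the order, and $\Phi_{h-d}\le\rho^{-d}\Phi_h$. The total is $O\big(\Phi_h\sum_d b^{d/2}\rho^{-d}\big)=O(\Phi_h)$. ■

Lemmas 6 and 7 give the upper bounds in Theorem 5. Lemma 7 also covers MTD($f$) implemented by sweeps, whatever its first guess $f$.

### 5.5. The Lower Bounds

Both algorithms consist of rollouts from the root at various thresholds. We use one tree for each term of $\mu$.

**Lemma 8.** *FSSS and MTD($+\infty$) have worst-case cost $\Omega(\rho^h)$.*

**Proof** We use the hard inputs of Saks and Wigderson [1986], with rewards $\pm1$. At threshold $0$, every internal cut state has exactly one all child, of rank 1. The weight calculation of Lemma 3 is then an equality. The expected number of leaves reached at $0$ is therefore at least $\rho^h/b$.

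At termination the root is closed at $0$. It suffices to show that whenever $s$ is closed at $0$, so is each child reached from $s$ at $0$. An all state can be closed only if all its children are.

Let $s$ be a closed cut state, and by symmetry let it be a max state. Its rank-1 child $c$ has $L(c)>0$. We must show that the earlier siblings of $c$ are closed.

If $c$ is a leaf, the rollout that expanded it passed over these siblings, so they were already expanded. Otherwise, every child of $c$ has $L>0$, so some $t$-rollout entered the second child of $c$ in the order. It passed over the first child, which implies $t<1$. It also passed over the earlier siblings of $c$. These had $U<t<1$, and hence $U=-1$. ■

For the other term, we force the algorithms to lower their thresholds slowly. FSSS takes its threshold from a competing subtree, so we supply a competitor whose upper bound falls in small steps.

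**Lemma 9.** *FSSS and MTD($+\infty$) have worst-case cost $\Omega(\sigma^h)$.*

**Proof** Let $h\ge2$, $m=\lfloor h/2\rfloor$ and $D=2m-1$. A *constant* subtree has the same reward at every leaf. The root has children $X$ and $Y$, and any further children are constant with value $-1$.

*The subtree $X$.* Down to depth $D$, label each state with a value $v$ and an open interval $I$ such that $v\le\inf I$. The state $X$ has value $0$ and interval $(0,1)$.

- The children of a max state inherit its label.
- At a min state, divide $I$ into equal open intervals $I_1<\dots<I_b$. Rank 1 receives $(v,I_1)$, and rank $i\ge2$ receives $(\inf I_i,I_i)$.
- A state at depth $D$ is the root of a constant subtree with its labeled value.

The labels give the correct minimax values. There are $b^{m-1}$ distinct intervals at depth $D$, and none of their midpoints is a reward in $X$.

*The subtree $Y$.* Define a skeleton that starts at $Y$ and ends at depth $D$. It takes every child of a max state and the rank-1 child of a min state. The other children of these min states are constant with value $2$.

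The skeleton has $b^{m-1}$ states at depth $D$, all of them min states. Assign one of them, $z_\tau$, to each midpoint $\tau$. The rank-1 child of $z_\tau$ is constant with value $-1$, and its other children are constant with value $\tau$. Then $V(Y)=-1$ and $V(G)=0$.

*The thresholds stay above $\tau$.* Fix $\tau$, and suppose that rank 1 is not first at $z_\tau$. This event has a probability $q>0$ depending only on $\pi$, and it is independent of the order in $X$.

A rollout with threshold above $\tau$ cannot pass over the first child of $z_\tau$. As long as all thresholds have exceeded $\tau$, we therefore have $U(z_\tau)\ge\tau$, and so $U(Y)\ge\tau$. If also $U(X)>\tau$, then the next threshold exceeds $\tau$. For MTD($+\infty$) this is immediate. For FSSS it follows from Lemma 6, since at least one of $X$ and $Y$ is unchosen.

The bound $U(X)$ never equals $\tau$, and it is $0$ at termination. So there is a moment at which $U(X)<\tau$ and every rollout so far has had a threshold above $\tau$.

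*Many states must have been entered.* Let $u$ be a state of $X$ at depth $D$ whose interval has midpoint $\tau$. Suppose that $u$ is reached from $X$ at $\tau$. Every state on the path from $X$ to $u$ has value below $\tau$. We claim that each has $U<\tau$ at the moment just described.

This property passes from a max state to all its children. At a min state with $U<\tau$, some child $c$ has $U(c)<\tau$. A rollout with threshold above $\tau$ has entered $c$, so all earlier siblings of $c$ have value above $\tau$. Thus $c$ is the first child with value below $\tau$, which is the child on the path to $u$. This proves the claim. In particular, a leaf below $u$ has been expanded.

Where the path to $u$ takes rank $i$ at a min state, the siblings below $\tau$ are exactly ranks $1,\dots,i-1$. The probability that $u$ is reached from $X$ at $\tau$ is the product of the corresponding $r_i$. Summing over the states $u$ of $X$ at depth $D$, whose subtrees are disjoint, gives at least $q(bH)^{m-1}=\Omega(\sigma^h)$ expected expansions. ■

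This completes the proof of Theorem 5.

### 5.6. One Visit Is Not Enough

It remains to check that the number two cannot be lowered. We need only a strict separation, and do not optimize its size.

**Proposition 10.** *For every nondegenerate $\pi$ there is $\lambda>\max(\rho,\sigma)$ such that alpha-beta has worst-case cost $\Omega(\lambda^h)$ on uniform trees. Under the uniform law, the same bound holds for every zero-error randomized algorithm that visits each state at most once.*

**Proof** We build trees in which each leaf $\ell$ carries a number $t_\ell$. The *score* of such a tree is $\sum_\ell\Pr[\ell\text{ is reached at }t_\ell]$. It is a lower bound on the expected cost of alpha-beta.

A tree with a max root has type C if every $t_\ell$ is below its value, and type A if every $t_\ell$ is above its value. Type E has no restriction. Negating all numbers gives the corresponding types for a min root. Let $C_h$, $A_h$ and $E_h$ be the largest scores of the three types at height $h$. They all equal $1$ at $h=0$.

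Applying an increasing bijection to the rewards and the numbers $t_\ell$ preserves type and score. Below a max root, we may therefore give rank 1 the value $0$ and rank $i\ge2$ the value $-i$, and place the numbers as follows.

- For type A, use children of type C with numbers in $(0,1)$.
- For type E, do the same, but let rank 1 have type E with numbers in $(-1,1)$.
- For type C, let rank 1 have type A with numbers in $(-1,0)$. Rank $i\ge2$ may have type C with numbers in $(-1,0)$, where it is reached with probability $p_i$. It may instead have type E with numbers in $(-i-1,-i+1)$, where it is reached with probability at least $r_i$.

In all other cases the child is reached with probability one. Hence

$$A_{h+1}\ge bC_h,\qquad E_{h+1}\ge E_h+(b-1)C_h,\qquad C_{h+1}\ge A_h+\sum_{i\ge2}\max(p_iC_h,r_iE_h).$$

By induction, $(C_h,A_h,E_h)$ is at least a positive constant times $\lambda^h\big(1,\frac b\lambda,\frac{b-1}{\lambda-1}\big)$ for any $\lambda>1$ satisfying

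$$\frac b\lambda+\sum_{i\ge2}\max\Big(p_i,\;r_i\frac{b-1}{\lambda-1}\Big)\ge\lambda. \tag{5}$$

Let $j$ be the least rank with $p_j>0$. Ranks $2,\dots,j-1$ never precede rank 1, so $r_j=p_j$. Since $\rho<b$, the left side of (5) at $\lambda=\rho$ exceeds $b/\rho+P=\rho$. Since $\sigma<b$, the left side at $\lambda=\sigma$ exceeds $b/\sigma+(H-1)b/\sigma=\sigma$. By continuity, (5) holds for some $\lambda>\max(\rho,\sigma)$.

Now take a one-visit algorithm and fix its random choices. Run it on a hard tree whose children have been shuffled uniformly. Order the children of each state by the time they are entered, and put the unentered children last, in their presented order. The identity of a child can be revealed when it is entered, and it is then uniform among those remaining. The induced orders are therefore independent and uniform.

Suppose a leaf $\ell$ is reached at some $t$ under the induced order, but is not expanded. It is then also reached at some $t'>t$. Let $u$ be its deepest visited ancestor. When the algorithm leaves $u$, or halts without leaving it, all expanded leaves lie under earlier siblings of states on the path to $\ell$. After that moment it cannot expand $\ell$.

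Change the leaves under the later siblings along this path to $t$ at max parents and $t'$ at min parents. Give $\ell$ reward $t$ or $t'$. The root value equals this reward, but the algorithm cannot distinguish the two inputs. This contradicts zero error. The algorithm thus expands every leaf that alpha-beta expands under the induced order. ■

### 5.7. Optimality

**Corollary 11.** *Fix $b\ge2$ and use uniformly random ordering on uniform trees. Call an algorithm optimal if its worst-case cost is within a constant factor of the least possible for zero-error randomized algorithms. Then:*

1. *Two-Visit Search is optimal.*
2. *No zero-error algorithm that visits each state at most once is optimal.*
3. *FSSS and MTD($+\infty$) are optimal if and only if $b\ge5$.*

**Proof** The first two statements follow from the lower bound (1), Theorem 4 and Proposition 10. For the third, we compare $\sigma$ with $\rho_b$ and apply Theorem 5.

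The sign of $\sigma-\rho_b$ is that of $\sigma^2-P\sigma-b$, and hence that of

$$4b(H_b-1)^2-(b-1)^2H_b.$$

For $b=2,3,4,5$ this expression equals $1/2$, $1$, $1/36$ and $-647/180$.

The inequality $\sigma<\rho_b$ can also be written as $H_b-1<\rho_b(b-1)/(2b)$. By (1), $\rho_{b+1}\ge\rho_b+1/2$. Increasing $b$ by one thus adds $1/(b+1)$ to the left side and at least $b/(4(b+1))$ to the right side. The inequality therefore holds for all $b\ge5$. ■

## 6. Discussion

Two-Visit Search combines two older ideas. Testing before evaluating comes from Scout [Pearl, 1980] and NegaScout [Reinefeld, 1983]. Retaining the solution tree left by a test comes from SSS\* and its reformulation [Stockman, 1979; Plaat et al., 1996]. The new step is to test the unvisited children before returning to the marked child, so that the second test and the evaluation can share a visit.

Huang [2015] placed alpha-beta and MT-SSS\* in a common family of rollout algorithms. Lemma 6 is in the same spirit, but also identifies where the sweeps of FSSS begin and shows that they run to completion. Concentration for a single randomized test was studied by Karp and Zhang [1995] and by Ali Khan and Neininger [2004]. Lemma 3(b) controls all thresholds at once.

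Weinstein et al. [2012] identify repeated traversal and memory as the two costs of FSSS. Two-Visit Search removes the first, since its running time is proportional to the number of distinct states it visits.

Its memory use remains exponential in the height. After a test, it needs to keep only the marked child of each marked state and all children of each unmarked state. In a uniform subtree of height $n$, these form a solution tree with $O(b^{n/2})$ states. Such trees are held only for children of states on the current path. The total memory is therefore $O(b^{h/2})$, as for SSS\*.

The results have other limits as well. Two-Visit Search does not dominate alpha-beta for each individual order, and Theorem 2 requires uniformly random ordering. The trees in Lemma 9 and Proposition 10 also use many distinct rewards. This is necessary: with only $k$ distinct rewards, Lemma 3(a) bounds the cost of alpha-beta by $O(k\rho^h)$. Boige et al. [2025] use a similar comparison to show that alpha-beta and testing have the same branching factor in their finite-valued model.

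## 7. Future Work

It would be useful to know whether two visits and memory polynomial in $h$ can together attain (1). Another question is whether an algorithm can visit each state at most twice, dominate alpha-beta for every order, and have cost $O(\rho^h)$ for every nondegenerate law. Finally, our model has no transpositions and does not reorder moves during search. Experiments are needed to see how much of the advantage of Two-Visit Search remains in programs that use both.
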